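\documentclass{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\norm}[1]{\|#1\|_\infty}

\begin{document}
\title{The Price of Not Waiting: Player-specific Gaps for\\ Bandit Learning in Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a matching market with bandit feedback, $N$ players learn their preferences over $K$ arms while competing for them. \citet{kong2023} bound the player-optimal stable regret of every player over $T$ rounds by $O(K\log T/\Delta^2)$, where $\Delta$ is a minimum preference gap over the whole market. One near tie thus keeps all players exploring. We study how far $\Delta$ can be replaced by a gap specific to each player. Let $\Gamma_i$ be the size of the smallest perturbation of the mean rewards that gives player $i$ a worse optimal stable arm. Any one player can be given regret of order $K\log T/\Gamma_i^2$. We prove that no algorithm gives this to all players at once. Even with $K=N$ and a central platform, the coefficient of $1/\Gamma_i^2$ must be $N^{2-o(1)}$. We then give a decentralized polynomial-time algorithm that attains the coefficient $N^2$, up to logarithmic factors, in every market and without knowing any gap. Finally, we show that the coefficient $K$ can be kept for a smaller player-specific gap, which also counts perturbations that help the player.
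\end{abstract}

\section{Introduction}

Stable matching is the standard solution concept for two-sided markets such as labor markets and school admission \citep{gale1962,roth1990}. On online platforms, participants often discover their preferences only by being matched. \citet{liu2020} model this as a bandit problem in which players learn from noisy rewards and arms settle conflicts by fixed rankings. The most demanding stable benchmark is the player-optimal stable matching.

\citet{kong2023} reach this benchmark with the explore-then-Gale-Shapley (ETGS) algorithm. Players explore in round robin until each has sorted its best arms, and then they run the Gale-Shapley algorithm. Every player has regret $O(K\log T/\Delta^2)$, where $\Delta$ is the smallest gap among the first $N+1$ arms of any player. All players stop together, so each waits for the slowest, even when the outstanding comparisons cannot hurt it. If some gap anywhere is below $T^{-1/2}$, the bound is vacuous for everyone.

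Each player has its own natural stopping time. Let $\Gamma_i$ be the smallest estimation error, in the maximum norm over all means, that can make Gale-Shapley give player $i$ an arm worse than its optimal stable arm. Stopping after $O(\log T/\Gamma_i^2)$ samples per pair and running Gale-Shapley on the empirical means gives this player regret $O(K\log T/\Gamma_i^2+NK)$. We always have $\Gamma_i\ge\Delta/2$, and $\Gamma_i$ can stay constant as $\Delta\to0$. The question is whether a single algorithm can serve every player at its own scale.

\subsection{Our Contributions}

We show that this is possible, and that it raises the coefficient to $N^2$. Let $H_i$ be the usual bandit complexity of player $i$, the sum of the inverse gaps from its optimal stable arm to its worse arms. Let $\Lambda_i\le\Gamma_i$ be the smallest error that can change its optimal stable arm in either direction.

\begin{theorem}[informal]\label{thm:informal}
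\leavevmode
\begin{enumerate}
\item Even for $K=N$, no algorithm guarantees every player regret $N^{2-\varepsilon}\,\mathrm{polylog}(T)/\Gamma_i^2$. This remains true if a term $\mathrm{poly}(N)(H_i\log T+T^{1-\varepsilon})$ is added.
\item A decentralized algorithm guarantees every player regret $\widetilde O(N^2/\Gamma_i^2+H_i+NK)$.
\item A decentralized algorithm guarantees every player regret $O((K/\Lambda_i^2+H_i+NK)\log T)$.
\end{enumerate}
\end{theorem}

The first part is our main result, and the second shows that it is tight up to logarithmic factors. The third implies the bound of \citet{kong2023}. So, apart from the terms $H_i$ and $NK$, their theorem holds with $\Lambda_i$ in place of $\Delta$ and fails with $\Gamma_i$. Table~\ref{table} compares the results.

The lower bound uses little of the assumed guarantee. Our markets contain \emph{bystanders}, whose optimal stable arms rank them first. A bystander could have zero regret by always proposing to that arm. At gap scale $\delta$ and $K=N$, making everyone wait costs each player $O(N\log T/\delta^2)$. We show that either the bystanders pay $\Omega(N/\delta^2)$ on average, which is nearly the whole cost of waiting, or some player pays $\Omega(N^2/\delta^2)$.

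\begin{table}[ht]
\centering
\caption{Bounds on player-optimal stable regret. The symbol $\Delta$ denotes a minimum gap over all players, whose exact definition varies between works. Our upper bounds omit the additive term $O((H_i+NK)\log T)$.}\label{table}
\small
\begin{tabular}{lll}
\toprule
 & Regret bound & Setting\\
\midrule
\citet{liu2020} & $O(K\log T/\Delta^2)$ & centralized, known $\Delta$\\
\citet{sankararaman2021} & $\Omega(N\log T/\Delta^2)$ & serial dictatorship\\
\citet{zhang2022,kong2023} & $O(K\log T/\Delta^2)$ & decentralized\\
\citet{kwl2024} & $O(N^2\log T/\Delta^2+K\log T/\Delta)$ & general markets\\
\midrule
Theorem~\ref{thm:lower}, Corollary~\ref{cor} & $N^{2-o(1)}/\Gamma_i^2$ is necessary & centralized, finite horizon\\
Theorem~\ref{thm:pay} & $O(N^2\log T\log(2/\Gamma_i)/\Gamma_i^2)$ & decentralized\\
Theorem~\ref{thm:settle} & $O(K\log T/\Lambda_i^2)$ & decentralized\\
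\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\citet{liu2020} observe that one player's small gap can force regret on another. They also show that Gale-Shapley on upper confidence bounds can have linear player-optimal regret, because a player may overrate an arm that it never gets to sample. \citet{basu2021} give a player-optimal bound with exponential dependence on the gap, which \citet{zhang2022} and \citet{kong2023} make polynomial. \citet{kwl2024} remove $K$ from the leading term. For serial dictatorship, where all arms share one ranking, \citet{wang2024} match the lower bound of \citet{sankararaman2021}.

Several works enlarge the gap. \citet{kong2024} use only the arms down to the one just below the optimal stable arm. \citet{basu2025} defines a gap through super-stability for the pessimal benchmark, and notes that unstable matchings can yield negative regret. \citet{athanasopoulos2026} bound the number of rounds spent away from the optimal stable matching without using the minimum gap. Each of these measures is shared by all players. Closest to our question, \citet{xu2026} describe the attainable vectors of logarithmic regret coefficients under serial dictatorship and show how the schedule decides who pays. Our lower bound is a finite-horizon statement and uses arms with different rankings. We know of no earlier regret lower bound in this model that is quadratic in $N$ for a single player.

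We borrow several tools. The parent relation in Section~\ref{sec:pay} and its acyclicity come from the stable improvement cycles of \citet{erdil2008}. The proposals we check play the role of the interruptions of \citet{kesten2010}. Lemma~\ref{lem:structure}(a) adapts the classical decomposition lemma \citep{roth1990}, and the averaging step in the lower bound follows \citet{auer2002}.

\section{Preliminaries}

We use the model of \citet{kong2023}. There are $N$ players, $K\ge N$ arms and a known horizon $T\ge2$. Player $i$ has an unknown mean $\mu_{i,a}\in[0,1]$ for arm $a$, and its $K$ means are distinct. Each arm has a strict ranking of the players. In each round, every player proposes to one arm or abstains, and every arm accepts its highest-ranked proposer. An accepted player privately observes an independent $1$-subgaussian reward with the corresponding mean. All other players receive $0$. The accepted pairs are public.

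For any real $N\times K$ matrix $\nu$, write $a\succ_i^\nu a'$ if $\nu_{i,a}>\nu_{i,a'}$, with ties broken by a fixed order on the arms. A pair $(i,a)$ \emph{blocks} a matching if $i$ prefers $a$ to its partner, and $a$ is free or ranks $i$ above its holder. A matching without blocking pairs is \emph{stable}.

\paragraph{Offline Gale-Shapley Algorithm.}
The player-proposing algorithm (GS) returns a stable matching that every player weakly prefers to every other stable matching. This also holds when players list only some arms, in which case a player may be left unmatched \citep{gale1962,roth1990}. With complete lists all players are matched, since $K\ge N$. Let $m^*(\nu)$ be the outcome for the complete lists induced by $\nu$.

\paragraph{Player-optimal Stable Regret.}
Let $m^*=m^*(\mu)$ and $V_i=\mu_{i,m^*_i}$. If $X_i(t)$ is the reward of player $i$ in round $t$, its regret is
\[
Reg_i(T)=TV_i-\EE\Big[\sum_{t=1}^T X_i(t)\Big].
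\]
A round on arm $a$ contributes $\Delta_{i,a}=V_i-\mu_{i,a}$, which can be negative. The lower bound must rule out such compensation, and one of our algorithms relies on it.

\section{Hard Markets and Algorithms}

\subsection{The Hard Markets}\label{sec:hard}

Let $K\ge N\ge96$, $n=\lfloor N/3\rfloor$ and $0<\delta\le1/N$. The players are \emph{bystanders} $b_1,\dots,b_n$, \emph{claimants} $c_1,\dots,c_n$, \emph{scouts} $s_1,\dots,s_n$, and at most two others. Every player $x$ has its own \emph{home} arm $h(x)$, which ranks $x$ first and has mean $1/2$ for $x$. Each $h(b_k)$ ranks the scouts immediately after $b_k$. The rankings are otherwise arbitrary. Rewards are Gaussian with unit variance. The base market $\mu^0$ has the following further means.
\begin{center}
\begin{tabular}{lll}
\toprule
Player & Arm & Mean\\
\midrule
$b_k$ for $k<n$ & $h(b_{k+1})$ & $1/2+\delta$\\
$b_n$ & $h(c_j)$ for each $j$ & $1/2+\delta+j\delta/n$\\
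$c_j$ & $h(s_j)$ & $1$\\
$s_j$ & $h(b_k)$ for each $k$ & $1/2-\delta-k\delta/n$\\
\bottomrule
\end{tabular}
\end{center}
All remaining means are distinct numbers in $(0,1/4]$, and we call these arms \emph{poor} for the player concerned. For $j,k\in[n]$, the market $\mu^{j,k}$ differs from $\mu^0$ in one entry: the mean of $s_j$ on $h(b_k)$ is $1/2+\delta$.

In $\mu^0$, the optimal stable matching keeps everyone at home. In $\mu^{j,k}$, each player on the cycle
\begin{equation}\label{eq:cycle}
s_j\to b_k\to b_{k+1}\to\dots\to b_n\to c_j\to s_j
\end{equation}
moves to the home of the next, and $c_j$ gains $1/2$. To find the right claimant, an algorithm must search $n^2$ entries. Round robin samples $\Theta(n)$ of them per round when $K=N$, but it evicts the bystanders. All the cycles pass through $b_n$, so only one entry per round can be sampled without such evictions.

\subsection{Public Confidence Intervals}\label{sec:intervals}

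Both algorithms begin by running the index phase of ETGS once on each arm. For $N$ rounds, all players not yet accepted by that arm propose to it, and the others abstain. After $NK$ rounds all rankings are public, and the first of them numbers the players.

Each pair $(i,a)$ has a public interval $[L_{i,a},U_{i,a}]$ of width $w_{i,a}$, initially $[0,1]$. Let $q(w)=\lceil64\log T/w^2\rceil$. To \emph{refine} a pair of width $w$, player $i$ averages its first $q(w)$ rewards from $a$ since the previous refinement. One monitoring round follows, in which all other players abstain. Player $i$ proposes to the first arm if the average is at least the midpoint, and abstains otherwise. Everyone removes the bottom quarter of the interval in the first case and the top quarter in the second. Rewards from the initial and monitoring rounds are not used.

Widths are therefore powers of $3/4$. All other decisions below are deterministic functions of public data, so the players can compute them separately and never collide.

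\subsection{Pay-then-Check Gale-Shapley}\label{sec:pay}

Algorithm~\ref{alg:pay} runs GS on the upper bounds $U$. A player may then be held down by others who overrate arms they never receive. We let this player \emph{check} their claims by sitting out for one round. It is paid in advance with rounds on a better arm, so checking is free for a player who was not held down. Each step uses the following objects.

\paragraph{Lists.}
For player $i$, arm $a'$ is a \emph{substitute} for $a$ if $w_{i,a'}\ge w_{i,a}$ and $U_{i,a'}\ge L_{i,a}$. An arm is \emph{crowded} for $i$ if it has at least $N$ substitutes. Player $i$ lists the arms in the order $\succ_i^U$, stopping just before its first crowded arm if there is one. Let $m$ be the outcome of GS on these lists. Players left unmatched by $m$ are \emph{roaming}.

Let $r_i$ be the first crowded arm of $i$ if it is roaming, and $m_i$ otherwise. Put $u_i=U_{i,r_i}$. Stability of $m$ says that
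\begin{equation}\label{eq:stable}
\text{every arm } a\succ_i^U r_i \text{ is held in $m$ by a player whom $a$ ranks above $i$.}
\end{equation}
Extend $m$ to a matching $\bar m$ by giving each roaming player in turn an unused substitute for $r_i$. One exists because the others use at most $N-1$ arms.

\paragraph{Cycles.}
Player $i$ \emph{envies} a non-roaming player $i'$ if $m_{i'}\succ_i^U r_i$. We then call $(i,m_{i'})$ an \emph{envy pair}. It is \emph{cyclic} if the edge $i\to i'$ lies on a directed cycle of the envy graph. To \emph{shift} along a cycle or path is to modify $\bar m$ by moving the tail of each edge to the arm of its head. The \emph{gain} $g_i\in[0,1]$ is the maximum of $0$ and the values $L_{i,a}-u_i$ over cyclic pairs $(i,a)$.

\paragraph{Chains.}
The \emph{parent} of an envied player $i'$ is the envier whom $m_{i'}$ ranks highest. The parent relation has no cycle. Indeed, shifting $m$ along one would make no player worse off and would give each affected arm to its highest-ranked envier. The result would be stable for the lists, contradicting the optimality of GS.

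Following parents from $i$ thus gives an envy path $i_0\to\dots\to i_k=i$ in which nobody envies $i_0$. This is the \emph{chain} of $i$. Let $W_i$ be the largest width among its pairs $(i_l,m_{i_{l+1}})$, with $W_i=0$ if $k=0$.

\begin{algorithm}[ht]
\caption{pay-then-check Gale-Shapley}\label{alg:pay}
\begin{algorithmic}[1]
\STATE Set the balance $B_{i,w}=0$ for every player $i$ and width $w$
\FOR{step $1,2,\dots$}
\STATE Compute $\bar m$, the gains and the chains from the current intervals
\STATE Play $\bar m$ for one round\label{line:base}
\STATE If a cyclic pair exists, shift for one round along a cycle through a widest one\label{line:wide}
\STATE Choose a player $x$ maximizing $g_xW_x^2$
\IF{$g_xW_x^2>0$}
\STATE Shift for one round along a cycle through a pair attaining $g_x$; add $g_x$ to $B_{x,W_x}$\label{line:pay}
\IF{$B_{x,W_x}\ge1$}
\STATE Shift for one round along the chain of $x$, with $x$ abstaining; subtract $1$ from $B_{x,W_x}$\label{line:check}
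\ENDIF
\ENDIF
\STATE Refine every pair that has at least $q(w)$ samples at its current width $w$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{ETGS with Individual Stopping}

Let $\cB$ be the set of matrices whose entries lie in the current intervals. Player $i$ is \emph{settled at} $a$ if $m_i^*(\nu)=a$ for all $\nu\in\cB$. A pair $(i,a)$ is \emph{discarded} if another player is settled at $a$, or if $i$ is settled at some $a'$ with $U_{i,a}<L_{i,a'}$. Both properties persist as $\cB$ shrinks. Algorithm~\ref{alg:settle} reserves the arms of settled players and runs round robin on the rest. It decides who is settled by enumerating preference profiles, which can take exponential time.

\begin{algorithm}[ht]
\caption{ETGS with individual stopping}\label{alg:settle}
\begin{algorithmic}[1]
\FOR{phase $w=1,\,3/4,\,(3/4)^2,\dots$}
\STATE Determine the settled players and the discarded pairs
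\FOR{$t=1,\dots,Kq(w)$}
\STATE Each player $i$ is scheduled for the arm $a$ with index $1+((i+t)\bmod K)$
\STATE It proposes to $a$ if $(i,a)$ is not discarded
\STATE Otherwise it proposes to its settled arm, or abstains if it has none
\ENDFOR
\STATE Refine once every pair that is not discarded
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We begin with the formal definition of the gaps.

\begin{definition}\label{def:gaps}
For each player $i$, let $\Gamma_i$ be the largest $\rho\le1$ such that $\mu_{i,m_i^*(\nu)}\ge V_i$ whenever $\norm{\nu-\mu}<\rho$. Let $\Lambda_i$ be the largest $\rho\le1$ such that $m_i^*(\nu)=m_i^*$ whenever $\norm{\nu-\mu}<\rho$. Let $H_i=\sum_{a:\Delta_{i,a}>0}1/\Delta_{i,a}$.
\end{definition}

GS reads only the first $N$ arms of each list \citep[Lemma 3]{kong2023}. Hence $\Delta/2\le\Lambda_i\le\Gamma_i$ and $H_i\le K/\Delta$, where $\Delta$ is the gap of that paper.

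The lower bound allows a platform that observes all rewards, knows the rankings and $\delta$, and chooses any matching in each round. Decentralized algorithms are a special case.

\begin{theorem}\label{thm:lower}
Let $K\ge N\ge96$, $0<\delta\le1/N$, $\tau=\lfloor N^2/(3000\delta^2)\rfloor$ and $\tau\le T\le\tau/(N\delta)$. In every market of Section~\ref{sec:hard}, all players have $\Gamma_i\ge\Lambda_i\ge\delta/2$ and $H_i\le NK/\delta$. In $\mu^0$, the bystanders have $\Gamma_i\ge1/8$. For every algorithm, at least one of the following holds.
\begin{enumerate}
\item[(a)] In $\mu^0$, the regrets of the bystanders sum to more than $\tau$.
\item[(b)] In one of the markets, some player has regret more than $\tau/16$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Fix $C>0$ and $\varepsilon\in(0,1)$. No algorithm satisfies, for all $K=N$, all horizons, all markets and all players,
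\[
Reg_i(T)\le \frac{CN^{2-\varepsilon}\log^C T}{\Gamma_i^2}+CN^C\big(H_i\log^C T+T^{1-\varepsilon}\big).
\]
\end{corollary}

\begin{theorem}\label{thm:pay}
Under Algorithm~\ref{alg:pay}, every player $i$ in every market has
\[
Reg_i(T)=O\Big(\frac{N^2\log T\,\log(2/\Gamma_i)}{\Gamma_i^2}+H_i\log T+NK\log T\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:settle}
Under Algorithm~\ref{alg:settle}, every player $i$ in every market has
\[
Reg_i(T)=O\Big(\frac{K\log T}{\Lambda_i^2}+H_i\log T+NK\log T\Big).
\]
\end{theorem}

In both upper bounds, the second term is the regret of an ordinary bandit problem and the third pays for communication. Only the first depends on other players' means. Since $(N-1)\Delta\le1$, Theorem~\ref{thm:settle} implies the bound $O(K\log T/\Delta^2)$. On the hard markets it gives every player $O(K\log T/\delta^2)$. For $K=N$, the quadratic cost in case (b) is therefore caused by sparing the bystanders.

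\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:markets} identifies the optimal stable matchings and proves the claims about the gaps. Suppose that (a) and (b) both fail. Write $\EE_0$ and $\EE_{j,k}$ for expectations in $\mu^0$ and $\mu^{j,k}$. Among the first $\tau$ rounds, let $Z_{j,k}$ count those in which $s_j$ holds $h(b_k)$, and let $Y_j$ count those in which $c_j$ holds $h(s_j)$. Put $Z=\sum_{j,k}Z_{j,k}$. By Lemma~\ref{lem:budget} and $n\delta T\le\tau/3$,
\[
\EE_0Z\le\tau+4\tau+8\tau/3\le8\tau.
\]

In $\mu^0$, the optimal stable arm of a scout is its best arm, so it never has negative regret. When $c_j$ holds $h(s_j)$, the scout $s_j$ either holds a bystander's home or loses at least $1/4$. As $n\ge32$,
\begin{equation}\label{eq:null}
\frac1n\sum_j\EE_0Y_j\le\frac{\EE_0Z}{n}+\frac4n\sum_jReg_{s_j}(T)\le\frac{8\tau}n+\frac\tau4\le\frac\tau2.
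\end{equation}

The markets $\mu^0$ and $\mu^{j,k}$ differ in one entry, by at most $3\delta$. Lemma~\ref{lem:kl} gives $\EE_{j,k}Y_j\le\EE_0Y_j+\frac32\tau\delta\sqrt{\EE_0Z_{j,k}}$. Average over $(j,k)$ and use concavity of the square root, Eq.~\eqref{eq:null} and $N^2\le10n^2$:
\[
\frac1{n^2}\sum_{j,k}\EE_{j,k}Y_j\le\frac\tau2+\frac{3\tau}2\sqrt{\frac{8\tau\delta^2}{n^2}}\le\frac\tau2+\frac{3\tau}2\sqrt{\frac{80}{3000}}\le\frac{3\tau}4.
\]
Choose $(j,k)$ with $\EE_{j,k}Y_j\le3\tau/4$. In $\mu^{j,k}$ we have $V_{c_j}=1$. So $c_j$ never has negative regret, and it loses at least $1/2$ in each round without $h(s_j)$. Its regret is at least $\tau/8$, contradicting the failure of (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Fix $d>(C+1)/\varepsilon$. Take $\delta=N^{-d}$ and $T=\tau=\Theta(N^{2d+2})$, and let $N\to\infty$. In the hard markets $H_i\le N^{d+2}$, so the second term of the supposed bound is $o(\tau/N)$. The first term is $o(\tau)$ for every player, and $o(\tau/N)$ for the bystanders of $\mu^0$. Both cases of Theorem~\ref{thm:lower} would fail for large $N$.
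\end{proof}

It remains to prove the two lemmas about the markets.

\begin{lemma}\label{lem:markets}
In $m^*(\mu^0)$ every player is at home. In $m^*(\mu^{j,k})$ the players on the cycle \eqref{eq:cycle} move along it, and the others are at home. The bounds on $\Lambda_i$, $\Gamma_i$ and $H_i$ in Theorem~\ref{thm:lower} hold.
\end{lemma}

\begin{proof}
Let $\mu$ be one of the markets and let $\norm{\nu-\mu}<1/8$. Under $\nu$, each player prefers its home to its poor arms. The home matching is then stable, because each occupied arm has its top player and the free arms are poor for everyone. So in $m^*(\nu)$ each player has its home or an arm it prefers under $\nu$, and nobody has a poor arm. For a bystander, all arms that are not poor have true mean at least $1/2$.

Let $D(\nu)$ be the graph with an edge $x\to y$ whenever $h(y)\succ_x^\nu h(x)$. By the above, $m^*(\nu)$ arises from the home matching by moving along disjoint cycles of $D(\nu)$. Every other mean of a player differs from its home mean by at least $\delta$. Hence $D(\nu)=D(\mu)$ when $\norm{\nu-\mu}<\delta/2$, which we now assume.

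The graph $D(\mu^0)$ consists of the paths $b_1\to\dots\to b_n\to c_j\to s_j$ and is acyclic. So for $\mu=\mu^0$, the matching $m^*(\nu)$ is the home matching. With the first paragraph, this gives $\Gamma_{b_k}\ge1/8$.

The graph $D(\mu^{j,k})$ has the extra edge $s_j\to b_k$, and its only cycle is \eqref{eq:cycle}. Moving along this cycle gives a stable matching. Indeed, homes off the cycle keep their top players. A home on the cycle can be wanted only by an in-neighbor of its owner. Only $b_k$ can have two in-neighbors, and $h(b_k)$ ranks its new holder $s_j$ above $b_{k-1}$. This matching improves on the home matching, so it is $m^*(\nu)$.

In both cases $m^*(\nu)=m^*(\mu)$, so $\Lambda_i\ge\delta/2$. Finally, every positive $\Delta_{i,a}$ is at least $\delta/n$, which bounds $H_i$.
\end{proof}

\begin{lemma}\label{lem:budget}
In $\mu^0$, every algorithm satisfies $\EE_0Z\le\tau+4\sum_kReg_{b_k}(T)+8n\delta T$.
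\end{lemma}

\begin{proof}
Suppose that scouts hold $z_t$ of the $n$ bystander homes in round $t$. For $b_1,\dots,b_{n-1}$, all arms other than bystander homes are poor. So at least $z_t-1$ of these players are unmatched or on a poor arm, and each of those loses at least $1/4$. No bystander gains more than $2\delta$. The total regret of the bystanders in this round is thus at least $\frac14\max\{z_t-1,0\}-2n\delta$. Summing over all $T$ rounds gives at least $\frac14(Z-\tau)-2n\delta T$. Take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pay}}

Let $\cF$ be the event that some mean ever leaves its interval. By Lemma~\ref{lem:good}, the initial rounds, the monitoring rounds and $\cF$ contribute $O(NK\log T)$ to the regret of either algorithm. We bound the regret of the remaining rounds on $\neg\cF$. Since widths decrease geometrically,
\begin{equation}\label{eq:sum}
\sum_{w\ge\rho}\big(q(w)+3\big)=O(\log T/\rho^2)\qquad\text{for }0<\rho\le1.
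\end{equation}

Call a pair \emph{active} in a step if it belongs to $m$ or is an envy pair. A step has at most four rounds besides monitoring, so a pair is sampled at most $q(w)+3$ times at width $w$. By Lemma~\ref{lem:count}, the total number of samples of active pairs of width $w$ is at most
\[
M(w)=2N^2\big(q(w)+3\big)=O(N^2\log T/w^2).
\]

\begin{proof}[Proof of Theorem~\ref{thm:pay}]
Fix $i$ and write $\Gamma=\Gamma_i$. We ignore an unfinished last step, which costs at most $4$. The \emph{shortfall} of a step is $\ell=\max\{V_i-u_i,0\}$.

Player $i$ abstains only in Line~\ref{line:check} with $x=i$, at a cost of at most $1$ each time. Balances are never negative, so the total cost is at most the sum of its deposits in Line~\ref{line:pay}. Charge each deposit to the round in which it is made. In that round $i$ holds an arm $a$ with $L_{i,a}=u_i+g_i$, so regret plus charge is at most $V_i-L_{i,a}+g_i\le\ell$.

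In each remaining round, $i$ holds an arm $a$ that has $U_{i,a}\ge u_i$ or is a substitute for $r_i$. In both cases $\mu_{i,a}\ge u_i-2w_{i,a}$, so $\Delta_{i,a}\le\ell+2w_{i,a}$. Hence either $\Delta_{i,a}\le2\ell$, or $w_{i,a}\ge\Delta_{i,a}/4>0$. By Eq.~\eqref{eq:sum}, rounds of the second kind cost $O(H_i\log T)$ in total. The regret is therefore at most $O(H_i\log T)+8\sum_{\text{steps}}\ell$.

First consider steps in which a pair of $m$ or a cyclic pair has width at least $\Gamma/4$. Line~\ref{line:base} or Line~\ref{line:wide} samples such a pair. The number of these steps is at most $\sum_{w\ge\Gamma/4}M(w)=O(N^2\log T/\Gamma^2)$, and each has $\ell\le1$.

In any other step with $\ell>0$, Lemma~\ref{lem:shortfall} and the choice of $x$ give
\[
\ell\le\frac{2g_iW_i^2}{\Gamma^2}\le\frac{2g_xW_x^2}{\Gamma^2}
\qquad\text{and}\qquad
W_x^2\ge g_xW_x^2\ge g_iW_i^2\ge\frac{\Gamma^3}4.
\]
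A check with $W_x=w$ samples an active pair of width $w$, and each of the $N$ balances for that width ends below $1$. So the deposits $g_x$ over all steps with $W_x=w$ sum to at most $M(w)+N$. The total shortfall of the steps under consideration is at most
\[
\frac2{\Gamma^2}\sum_{w:\,w^2\ge\Gamma^3/4}w^2\big(M(w)+N\big)=O\Big(\frac{N^2\log T\,\log(2/\Gamma)}{\Gamma^2}\Big).\qedhere
\]
\end{proof}

We now prove the lemmas used above, starting with the validity of the intervals.

\begin{lemma}\label{lem:good}
In both algorithms there are $O(NK\log T)$ monitoring rounds, and $\mathbb P(\cF)=O(NK\log T/T^2)$.
\end{lemma}

\begin{proof}
Refining at width $w$ requires $q(w)\le T$, which holds for $O(\log T)$ widths. Generate the rewards of each pair at each width from a separate i.i.d.\ sequence. The interval at width $w$ is then determined by the earlier sequences of that pair. The refinement removes the mean only if the mean lies in an outer quarter and the average deviates toward the midpoint by at least $w/4$. By Lemma~\ref{lem:tail}, this has probability at most $\exp(-q(w)w^2/32)\le T^{-2}$. Take a union bound.
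\end{proof}

The next lemma is the reason for cutting lists at crowded arms. It keeps $K$ out of the leading term.

\begin{lemma}\label{lem:count}
On $\neg\cF$, for each player $i$ and width $w$, at most $2N$ pairs $(i,a)$ are ever active at width $w$.
\end{lemma}

\begin{proof}
Let $\theta$ be the $N$-th largest mean of $i$, and let $A=\{a:w_{i,a}\ge w,\ U_{i,a}\ge\theta\}$. This set only shrinks over time. If $(i,a)$ is active, then by Eq.~\eqref{eq:stable} at most $N-1$ arms precede $a$ in $\succ_i^U$. At least $N$ arms have upper bound at least $\theta$, so $U_{i,a}\ge\theta$. Thus any arm that is active at width $w$ belongs to $A$ at that time.

Exactly $N$ arms have mean at least $\theta$. Consider the first step, if any, in which another arm $a$ is active at width $w$. Then $L_{i,a}<\theta$, so every member of $A$ is a substitute for $a$. As $a$ is listed, it is not crowded, and $|A|<N$. All arms that are active at width $w$ from then on belong to this set.
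\end{proof}

The following lemma compares $m$ with the optimal stable matching of another matrix.

\begin{lemma}\label{lem:structure}
Let $\nu\ge U$ on the pairs of $m$ and $\nu\le U$ on all other pairs. Put $m'=m^*(\nu)$ and $S=\{i:m'_i\succ_i^Ur_i\}$.
\begin{enumerate}
\item[(a)] The players in $S$ are not roaming, and $m'$ permutes their arms in $m$ along envy cycles. Each $i\in S$ has $m'_i\succ_i^\nu m_i$.
\item[(b)] If $\nu=U$ on the pairs of $m$ and on the pairs of the chain of $i$, then $i\notin S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $i\in S$. By Eq.~\eqref{eq:stable}, the arm $m'_i$ is held in $m$ by a player $i'$ whom it ranks above $i$. Stability of $m'$ gives $m'_{i'}\succ_{i'}^\nu m_{i'}$. The assumption on $\nu$ then gives $m'_{i'}\succ_{i'}^Um_{i'}$, so $i'\in S$. The map $i\mapsto i'$ is injective and hence a permutation of $S$, and $i$ envies $i'$. Every member of $S$ occurs as some $i'$, which proves the claims.

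(b) Let the chain be $i_0\to\dots\to i_k=i$. Nobody envies $i_0$, so $i_0\notin S$ by (a). Suppose that $i_l\notin S$ and $i_{l+1}\in S$, and let $a=m_{i_{l+1}}$. By (a), the holder of $a$ in $m'$ is a member of $S$ who envies $i_{l+1}$. So $a$ ranks the parent $i_l$ above this holder. Moreover, $a\succ_{i_l}^Ur_{i_l}\succeq_{i_l}^Um'_{i_l}$. Since $\nu\le U$ with equality at $(i_l,a)$, we get $a\succ_{i_l}^\nu m'_{i_l}$. Then $(i_l,a)$ blocks $m'$, a contradiction. By induction, $i\notin S$.
\end{proof}

It follows that a player with a shortfall has both a wide pair to check and the means to pay for it.

\begin{lemma}\label{lem:shortfall}
On $\neg\cF$, suppose that $\ell=V_i-u_i>0$, and that all pairs of $m$ and all cyclic pairs have width less than $\Gamma_i/4$. Then $W_i\ge\Gamma_i$ and $g_i\ge\max\{\ell/2,\Gamma_i/4\}$.
\end{lemma}

\begin{proof}
If $\norm{\nu-\mu}<\Gamma_i$, then $a=m_i^*(\nu)$ satisfies $U_{i,a}\ge\mu_{i,a}\ge V_i>u_i$. So $i$ belongs to the set $S$ of Lemma~\ref{lem:structure}. We apply this to two matrices.

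First let $\nu=U$ on the pairs of $m$ and of the chain of $i$, and $\nu=\mu$ elsewhere. Lemma~\ref{lem:structure}(b) gives $i\notin S$, so $\norm{\nu-\mu}\ge\Gamma_i$. The pairs of $m$ are too narrow to account for this, so $W_i\ge\Gamma_i$. In particular, $i$ is envied and hence not roaming.

Next let $\nu_{i,m_i}=u_i+\Gamma_i/2$, let $\nu=U$ on the other pairs of $m$, and let $\nu=\mu$ elsewhere. Then $\norm{\nu-\mu}<\Gamma_i$, so $i\in S$. Put $a=m_i^*(\nu)$. By Lemma~\ref{lem:structure}(a), the pair $(i,a)$ is cyclic and $\mu_{i,a}=\nu_{i,a}\ge u_i+\Gamma_i/2$. We also have $\mu_{i,a}\ge V_i=u_i+\ell$. Therefore
\[
g_i\ge L_{i,a}-u_i\ge\max\{\ell,\Gamma_i/2\}-\Gamma_i/4\ge\max\{\ell/2,\Gamma_i/4\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:settle}}

\begin{proof}[Proof of Theorem~\ref{thm:settle}]
Work on $\neg\cF$, so that $\mu\in\cB$. Scheduled arms are distinct, and nobody else proposes to the arm of a settled player, so there are no collisions. By induction, every pair that is not discarded has width $w$ in phase $w$.

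Take any $\nu\in\cB$ at the start of this phase, and replace its discarded entries by those of $\mu$. The result lies in $\cB$ and is within $w$ of $\mu$. By Lemma~\ref{lem:discard}, it has the same optimal stable matching as $\nu$. Hence $i$ is settled at $m_i^*$ as soon as $w<\Lambda_i$. By Eq.~\eqref{eq:sum}, the earlier phases last $O(K\log T/\Lambda_i^2)$ rounds.

From then on, $i$ is matched in every round of round robin. It samples an arm $a\ne m_i^*$ in phase $w$ only if $U_{i,a}\ge L_{i,m_i^*}$, which implies $\Delta_{i,a}\le2w$, and it then does so $q(w)$ times. By Eq.~\eqref{eq:sum}, these samples cost $O(H_i\log T)$. Lemma~\ref{lem:good} accounts for the rest.
\end{proof}

\begin{lemma}\label{lem:discard}
If $\nu,\nu'\in\cB$ differ only on discarded pairs, then $m^*(\nu)=m^*(\nu')$.
\end{lemma}

\begin{proof}
By changing one entry at a time, we may assume that $\nu'$ is obtained from $\nu$ by raising one discarded entry $(i,a)$. Put $m=m^*(\nu)$ and $m'=m^*(\nu')$. Neither uses this pair, so each player compares them in the same way under $\nu$ and $\nu'$. Lowering an unused entry preserves stability. So $m'$ is stable under $\nu$, and all players weakly prefer $m$.

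Under $\nu'$, only $(i,a)$ could block $m$. Suppose that $a\succ_i^{\nu'}m_i$. Then $U_{i,a}\ge L_{i,m_i}$, so the pair is discarded because another player is settled at $a$. That player holds $a$ in both matchings. Since $a\succ_i^{\nu'}m_i\succeq_i^{\nu'}m'_i$ and $m'$ is stable, $a$ ranks that player above $i$. So $m$ is stable under $\nu'$, and all players weakly prefer $m'$. Hence $m=m'$.
\end{proof}

\section{Conclusion}

We have studied how far the market-wide gap in the bound of \citet{kong2023} can be made specific to each player. The coefficient $K$ can be kept if a player waits until its optimal stable arm is determined. If it waits only until estimation errors can no longer hurt it, the optimal coefficient is $N^2$ up to logarithmic factors.

Three questions remain. Our lower bound covers horizons from order $N^2/\delta^2$ to order $N/\delta^3$ and has no factor $\log T$, so the exact logarithmic factors are open. In the hard markets, the gap $\Delta$ among the first $N+1$ arms is at most $\delta/n$, and we do not know whether sparing bystanders also has a price when regret is measured by that gap. Finally, we do not know whether Theorem~\ref{thm:settle} can be achieved in polynomial time.

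\appendix
\section{Technical Lemmas}

\begin{lemma}[{\citealp[Corollary 5.5]{lattimore2020}}]\label{lem:tail}
Let $\bar X$ be the average of $q$ independent $1$-subgaussian variables with mean $\mu$. For $\varepsilon>0$, each of the events $\bar X\ge\mu+\varepsilon$ and $\bar X\le\mu-\varepsilon$ has probability at most $\exp(-q\varepsilon^2/2)$.
\end{lemma}

\begin{lemma}\label{lem:kl}
Run one algorithm for $\tau$ rounds in two markets with unit-variance Gaussian rewards, with expectations $\EE$ and $\EE'$. Suppose that the markets differ only in the mean of one pair, by at most $\varepsilon$, and let $Z$ be the number of samples of that pair. Every function $Y\in[0,\tau]$ of the history satisfies $\EE'Y\le\EE Y+\frac12\tau\varepsilon\sqrt{\EE Z}$.
\end{lemma}

\begin{proof}
By the chain rule, as in \citet[Lemma 15.1]{lattimore2020}, the relative entropy of the first law of the history with respect to the second is at most $\varepsilon^2\EE Z/2$. Pinsker's inequality bounds their total variation distance by $\frac12\varepsilon\sqrt{\EE Z}$.
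\end{proof}

\end{document}
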